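\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Steady or periodic turnpikes for a dense set of costs in infinite dimension,
under compactness and controllability to trajectories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal control problems in Banach spaces that are feasible with bounded cost, have
compact families of bounded-cost trajectories, and are controllable to trajectories in small time
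at a Lipschitz cost. We first show that the integral-turnpike theorem of Tr\'elat and Zhang then
holds with the rate $1/T$ around a canonical compact set, without their optimality, viability and
coercivity assumptions on that set. Our main result identifies the set: for an autonomous problem,
it becomes a point or a simple closed trajectory after adding to the cost a suitable function of
the state, arbitrarily small in Lipschitz norm. For a time-periodic problem, it is a single
periodic trajectory for an open and dense set of periodic Lipschitz perturbations. Finally, we
treat the heat equation in dimension at most three, with a localized control, an arbitrary static
target, and a nonlinearity that vanishes at zero and has a bounded Lipschitz derivative. There the
perturbation can be taken small in $C^{1,\alpha}$, for any $\alpha<1$.
\end{abstract}

\section{Introduction}

Let us first describe the question informally. When $T$ is large, the solutions of
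\[
\boxed{\ \inf\frac1T\int_0^Tf^0(y(t),u(t))\,dt,\quad\text{subject to}\quad
\dot y=Ay+f(y,u),\ }
\]
with some terminal conditions, should imitate the cheapest permanent regime of the system. The
simplest regimes are steady states and closed trajectories, which suggests the problem
\[
\boxed{\ \inf\frac1\Pi\int_0^\Pi f^0(y(t),u(t))\,dt,\quad\text{subject to}\quad
\dot y=Ay+f(y,u),\quad y(\Pi)=y(0),\ }
\]
where the period $\Pi>0$ is free. This infimum need not be attained, because the periods of a
minimizing sequence may tend to infinity. We ask whether it is attained after an arbitrarily small
change of the cost, and whether a minimizer is then the turnpike.

Exponential turnpike estimates around a steady or periodic solution are known for linear-quadratic
problems and, locally, for nonlinear ones (see \cite{PZ,TZ1,TZZ} and the survey \cite{survey}).
Global results for particular parabolic equations can be found in \cite{Pighin,Burgers}. Another
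approach goes through strict dissipativity at a given steady state, which is close to being
necessary \cite{FKJB,GM}. For generic finite-dimensional variational problems, Zaslavski
\cite{Zas} established a turnpike property around a compact set.

Tr\'elat and Zhang \cite[Theorem 1]{TZ} treated a general set $\T$ in a Banach space. They proved
that the time average of $\beta(\dist(y(t),\T))$ tends to zero along optimal trajectories, for some
increasing function $\beta$. Their theorem requires a bounded running cost, the existence of limit
values, and controllability to and from $\T$, denoted $(H_3)$. It also requires that $\T$ be known
in advance to be optimal $(H_1)$, viable $(H_2)$ and coercive $(H_4)$. It gives no rate and does
not describe $\T$.

In this paper we assume instead compactness, controllability to trajectories at a Lipschitz cost,
and feasibility (Assumption (A) below). None of these conditions refers to a turnpike set. Under
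them we obtain the following.
\begin{itemize}
\item For any time dependence, the two limits of \cite[Theorem 1]{TZ} are replaced by $O(1/T)$
estimates, around a canonical compact set $\T$ (Theorem~\ref{thm:all}).
\item For autonomous problems and a dense set of Lipschitz perturbations $W(y)$ of the cost, $\T$
is a point or a simple closed trajectory, and one can take $\beta(r)=\min(1,r)$
(Theorem~\ref{thm:main}). This is the main result.
\item For time-periodic problems and an open and dense set of periodic Lipschitz perturbations,
$\T$ is one periodic trajectory. It is approached exponentially, in local mean, away from a
bounded number of times (Theorem~\ref{thm:per}).
\item Assumption (A) holds for tracking problems for the heat equation with a localized control, a
target of any size, and a globally Lipschitz $C^1$ nonlinearity $g$ with $g(0)=0$. If the
dimension is at most three, $g'$ is Lipschitz and the target is static, then $W$ can be taken small
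in $C^{1,\alpha}$ for any $\alpha<1$ (Theorem~\ref{thm:heat}).
\end{itemize}

The closest earlier results concern Ma\~n\'e's conjecture \cite{Mane}. In its Aubry set form, it
says that for a generic potential, the Aubry set of a Tonelli Lagrangian on a closed manifold is an
equilibrium or a periodic orbit (see \cite[Section 4.6]{survey} for the link with turnpikes).
Density was proved in the $C^1$ topology by Figalli and Rifford \cite{FR}. The $C^2$ statement was
proved on surfaces by Contreras \cite{Con2}, after his theorem on expanding maps \cite{Con1}, and
recently in every finite dimension in \cite{C2}. Like \cite{C2}, we work with long closed
trajectories of small total cost, and we claim nothing new for Tonelli Lagrangians. Those results
rely on semiconcavity of the action or on hyperbolicity. In our setting there is no extremal flow,
the system may be irreversible and nonsmooth, and the cost of reaching a given state may be
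infinite on a dense set. We use instead a cut-and-paste argument on closed trajectories and, for
the heat equation, a substitute for Mather's crossing lemma \cite{Mather} derived from
observability.

Section~\ref{sec:abs} contains the framework and the result valid for every cost.
Section~\ref{sec:loops} contains the two density theorems. Section~\ref{sec:heat} deals with the
heat equation, and Section~\ref{sec:concl} lists what remains open.

\section{An abstract setting}\label{sec:abs}

We use the framework of \cite{TZ}. Let $X$ and $U$ be Banach spaces, let $E\subset X$ be closed
and let $F\subset U$. The operators $A(t)$ generate an evolution system on $X$. The map $f$ is
continuous and uniformly Lipschitz in $(y,u)$, and $f^0$ is continuous and bounded from below.
The problem is
\[
\boxed{(P_{[t_0,t_1]})\qquad\left\{\begin{array}{l}
\displaystyle J_{[t_0,t_1]}=\inf\frac1{t_1-t_0}\int_{t_0}^{t_1}f^0(t,y(t),u(t))\,dt,\\[3mm]
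\dot y=A(t)y+f(t,y,u),\qquad (y(t),u(t))\in E\times F,\\[1mm]
R(t_0,y(t_0),t_1,y(t_1))=0.
\end{array}\right.}
\]
We always take $t_1-t_0\ge2$. A pair $(y,u)$, with $u$ locally square integrable, is
\emph{admissible} if it satisfies the second line in the mild sense. We denote a pair by its
trajectory $y$, the control being understood. Admissible pairs can be restricted and concatenated.
We set
\[
C_{[a,b]}(y)=\int_a^bf^0(t,y,u)\,dt,\qquad
\bar C_{[a,b]}=\inf_{y\ \rm admissible}C_{[a,b]}(y),\qquad
\bar J_{[a,b]}=\frac{\bar C_{[a,b]}}{b-a}.
\]
An admissible $y$ on $[a,b]$ is \emph{$k$-optimal} if $C_{[a,b]}(y)\le\bar C_{[a,b]}+k$.

A \emph{potential} is a bounded continuous function $W(t,x)$ that is uniformly Lipschitz in
$x\in X$. Its norm is $\|W\|_1=\sup|W|+\operatorname{Lip}_x(W)$. A superscript $W$ means that $f^0$
is replaced by $f^0+W$. The letters $K$ and $c$ denote positive constants that may change from line
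to line and never depend on the time horizon.

The following three conditions form \textbf{Assumption (A)}.
\begin{itemize}
\item[$(A_1)$.] (Compactness) For each $M$, the functions $y(t+\cdot)|_{[0,1]}$, where $t\in\R$ and
$y$ is admissible on $[t-1,t+1]$ with cost at most $M$, form a relatively compact subset of
$C([0,1];X)$. Moreover, if admissible trajectories $y_j$ with bounded costs converge uniformly on
$[a,b]$, then the limit is admissible for some control, with cost at most
$\liminf C_{[a,b]}(y_j)$.

\item[$(A_2)$.] (Controllability to trajectories) For each $M$ and each $\tau\in(0,1]$ there is $L$
with the following property. Let $y$ be admissible on an interval $[t,t+\tau]$ and let $x\in E$,
with $\|x\|$, $\|y(t)\|$ and $C_{[t,t+\tau]}(y)$ at most $M$. Then some admissible $z$ satisfies
$z(t)=x$, $z(t+\tau)=y(t+\tau)$ and
\[
\max_{[t,t+\tau]}\|z-y\|\le L\|x-y(t)\|,\qquad
C_{[t,t+\tau]}(z)\le C_{[t,t+\tau]}(y)+L\|x-y(t)\|.
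\]
We say that $z$ \emph{steers $x$ onto $y$}.

\item[$(A_3)$.] (Feasibility) There are $M_0$ and an admissible $y_*$ on $\R$ whose cost on every
interval of length $2$ is at most $M_0$. For all $t_0,t_1$ there are $x_0\in E$ with
$\|x_0\|\le M_0$, and an admissible $y_1$ on $[t_1-2,t_1]$ of cost at most $M_0$, such that
$R(t_0,x_0,t_1,y_1(t_1))=0$.
\end{itemize}

\begin{remark}\label{rem:stable}
If (A) holds for $f^0$, it holds for $f^0+W$, uniformly for $W$ in a bounded set of potentials.
Assumption (A) does not follow from the hypotheses of \cite{TZ}: $(A_1)$ is an additional
requirement, and $(A_2)$, $(A_3)$ take the place of $(H_3)$. In exchange, we assume neither
$(H_1)$, $(H_2)$, $(H_4)$, nor the boundedness of $f^0$, nor the existence of limit values.
\end{remark}

A \emph{$\mathcal K$-class function} is a continuous increasing function on $[0,+\infty)$ that
vanishes at $0$.

\begin{theorem}\label{thm:all}
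Assume {\rm(A)}.
\begin{enumerate}
\item[(i).] We have $0\le J_{[t_0,t_1]}-\bar J_{[t_0,t_1]}\le K/(t_1-t_0)$.
\item[(ii).] There is a unique nonempty compact set $\T\subset X$ such that, for every nonempty
closed $S\subset X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\T\subset S$;
\item[(b)] for some $\mathcal K$-class function $\beta$ and some $K$, every admissible $y$
satisfies
\[
C_{[a,b]}(y)\ge\bar C_{[a,b]}+\int_a^b\beta(\dist(y(t),S))\,dt-K;
\]
\item[(c)] for all $k,\eps>0$, the time that $k$-optimal trajectories spend at distance at least
$\eps$ from $S$ is uniformly bounded.
\end{enumerate}
\end{enumerate}
In particular, every optimal trajectory of $(P_{[t_0,t_1]})$ satisfies
\[
\frac1{t_1-t_0}\int_{t_0}^{t_1}\beta(\dist(y(t),\T))\,dt\le\frac K{t_1-t_0}.
\]
\end{theorem}

We call $\T$ the \emph{turnpike set}. It plays the role of the Aubry set. The idea of deducing a
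coercivity inequality from the behavior of nearly optimal trajectories is that of \cite{GM}, where
$S$ is an equilibrium of a discrete-time system.

\begin{example}\label{ex:torus}
In $X=U=\mathbb C^2$, without constraints, take
\[
\dot y=(iy_1,i\sqrt2\,y_2)+u,\qquad f^0=|u|^2+(|y_1|-1)^2+(|y_2|-1)^2 .
\]
Assumption (A) holds. Let $S=\{|y_1|=|y_2|=1\}$. The uncontrolled motions on $S$ cost nothing and
are equidistributed, and $f^0\ge\dist(y,S)^2$. Hence $\T$ is the torus $S$. Constant trajectories
have mean cost at least $1/2$. So in Theorem~\ref{thm:main} below, one can dispense neither with
the perturbation nor with the closed curves.
\end{example}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
Adding a constant, we assume $f^0\ge0$. By $(A_1)$, $y_*$ is bounded.

{\bf Step 1}. We claim that for every admissible $y$ on $[a,b]$ there is an admissible $\tilde y$
from $y_*(a)$ to $y_*(b)$ with $C_{[a,b]}(\tilde y)\le C_{[a,b]}(y)+K$.

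Cut $[a,b]$ into blocks of length $2$ and a shorter remainder. Call a block cheap if $y$ costs at
most $M_0$ on it. On any other block, $y_*$ costs less than $y$. If there is at most one cheap
block, take $\tilde y=y_*$. Otherwise let $t<t'$ be the midpoints of the first and last cheap
blocks. By $(A_1)$, $y(t)$ and $y(t')$ are bounded. Follow $y_*$ until $t$, steer onto $y$ on
$[t,t+1]$, follow $y$ until $t'$, steer onto $y_*$ on $[t',t'+1]$, and follow $y_*$ until $b$. Both
connections have bounded cost by $(A_2)$, which proves the claim.

Restricting and concatenating, we get a constant $K_0$ such that
\begin{equation}\label{add}
\bar C_{[a,b]}+\bar C_{[b,d]}\le\bar C_{[a,d]}\le\bar C_{[a,b]}+\bar C_{[b,d]}+K_0,
\qquad a\le b\le d.
\end{equation}
The construction gives the same $K_0$ for all costs $f^0+W$ with $\|W\|_1\le1$. By \eqref{add},
restrictions of a $k$-optimal trajectory are $(k+2K_0)$-optimal. Since
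$\bar C_{[t,t+2]}\le M_0$, $(A_1)$ shows that $k$-optimal trajectories on intervals $[a,b]$ with
$b-a\ge2$ are uniformly equicontinuous on $[a+1,b]$, and stay there in a compact set $E_k$.

{\bf Step 2}. Take $x_0$ and $y_1$ from $(A_3)$. Steer $x_0$ onto $y_*$ on $[t_0,t_0+1]$. On
$[t_0+1,t_1-1]$, use the trajectory $\tilde y$ associated with a $1$-optimal $y$. Then steer onto
$y_1$ on $[t_1-1,t_1]$. The result satisfies the terminal condition and costs at most
$\bar C_{[t_0,t_1]}+K$. This proves (i). In particular, optimal trajectories of $(P_{[t_0,t_1]})$
are $K$-optimal.

{\bf Step 3}. Let $k_0=K_0+1$. Let $\T$ be the set of points $x$ such that, for every ball centered
at $x$, the times spent in this ball by $k_0$-optimal trajectories are unbounded. It is a closed
subset of $E_{k_0}$, and it is nonempty because $E_{k_0}$ is compact.

For a trajectory $y$, put $Q_\eps=\{t:\dist(y(t),\T)\ge\eps\}$. A finite covering of
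$E_{k_0}\cap\{\dist(\cdot,\T)\ge\eps\}$ gives $\Lambda(\eps)\ge1$ such that
$|Q_\eps|<\Lambda(\eps)$ for every $k_0$-optimal $y$. Now let $y$ be any admissible trajectory on
$[a,b]$, and let $j=\lfloor|Q_\eps|/\Lambda(\eps)\rfloor$. If $j\ge1$, cut $[a,b]$ into $j$
intervals, each meeting $Q_\eps$ in measure at least $\Lambda(\eps)$. On none of them is $y$
$k_0$-optimal. By \eqref{add}, and trivially if $j=0$,
\[
C_{[a,b]}(y)-\bar C_{[a,b]}\ge j\ge\frac{|Q_\eps|}{\Lambda(\eps)}-1 .
\]
Take $\eps=1/i$, multiply by $2^{-i}$ and sum over $i\ge1$. This gives (b) for every
$S\supset\T$, with
\[
\beta(r)=\sum_{i\ge1}\frac{\tanh\big((r-1/i)_+\big)}{2^i\Lambda(1/i)} .
\]
Clearly (b) implies (c), and (c) implies (a) by the definition of $\T$. The equivalence determines
$\T$, and the last assertion follows from (b) and Step~2.
\end{proof}

\section{Relationship with closed trajectories}\label{sec:loops}

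In this section, (A) holds and the dynamics and the cost are invariant under time translations by a
group $G$. Either $G=\R$ (autonomous case) or $G=\Z$ (periodic case, with the period normalized to
$1$). Potentials are required to have the same invariance.

\subsection{What is an optimal loop}

A \emph{loop} is a periodic admissible pair on $\R$, together with a chosen period $T_y\in G$,
$T_y>0$. We write $\oint$ for an integral over one period and $C(y)=\oint f^0$. The \emph{mean
cost} of $y$ is $C(y)/T_y$.

An arc $y|_{[a,b]}$, with $b-a\in G$ and $b-a\ge\tau$, is \emph{closed up} by steering the state
$y(b)$ onto $y$ on $[a,a+\tau]$. Under the bounds of $(A_2)$, this gives a loop of period $b-a$ and
cost at most $C_{[a,b]}(y)+L\|y(b)-y(a)\|$.

\begin{lemma}\label{lem:loops}
\begin{enumerate}
\item[(i).] There is $\bar J\in\R$ such that $|\bar C_{[a,b]}-(b-a)\bar J|\le K$ for all $a\le b$.
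The same $K$ works for all costs $f^0+W$ with $\|W\|_1\le1$.
\item[(ii).] The \emph{excess} $e(y)=C(y)-T_y\bar J$ of a loop is nonnegative. Its infimum over
loops of period at least $1$ is zero.
\item[(iii).] Let $y_j$ be loops of bounded excess with $T_{y_j}\to T\in(0,+\infty)$. After
translations in $G$, a subsequence converges locally uniformly to a loop $y$ of period $T$ with
$e(y)\le\liminf e(y_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). By \eqref{add}, the sequence $\bar C_{[0,j]}$ is superadditive and $\bar C_{[0,j]}+K_0$ is
subadditive. Fekete's lemma gives $j\bar J-K_0\le\bar C_{[0,j]}\le j\bar J$. General intervals are
handled by \eqref{add}, since $\bar C$ is bounded on intervals of length at most $2$.

(ii). Running through a loop many times and using (i) gives $e\ge0$. Let $y$ be $1$-optimal on
$[0,j]$. The points $(y(i),\,C_{[0,i]}(y)-i\bar J)$, $1\le i\le j$, lie in a compact subset of
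$X\times\R$ independent of $j$. For large $j$, two of them are as close as we wish. It suffices to
close up the arc between them.

(iii). The costs on intervals of length $2$ are bounded, so the $y_j$ and their translates are
relatively compact by $(A_1)$. If $G=\Z$, then $T_{y_j}=T$ for large $j$. If $G=\R$, the average of
$C_{[a,a+T]}(y_j)$ with respect to $a$ is $TC(y_j)/T_{y_j}$. In both cases we may thus assume
$C_{[0,T]}(y_j)\le TC(y_j)/T_{y_j}$. We conclude by the second part of $(A_1)$ on $[0,T]$.
\end{proof}

\begin{definition}
A loop is \emph{optimal} if its excess is zero. For $h\in(0,1]$, $\F(h)$ is the set of loops $y$ of
period at least $1$ such that $e^W(y)\le h$ for some potential $W$ with $\|W\|_1\le1$ and
$\sup|W|\le h$.
\end{definition}

We shall use three consequences of Lemma~\ref{lem:loops}.
\begin{itemize}
\item[$(F_1)$.] The loops of $\F(1)$ have uniformly bounded cost on unit intervals, by (i) applied
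to the rest of the period. Hence they are uniformly equicontinuous and stay in one compact set
$E_*$.
\item[$(F_2)$.] Let $\|W\|_1\le1$ and $\sup|W|\le h$. If no loop of $\F(h)$ has a smaller mean cost
for $f^0+W$ than a given loop $\gamma$, then $\gamma$ is optimal for $f^0+W$. This follows from
(ii) applied to $f^0+W$.
\item[$(F_3)$.] For $\lambda>0$, put $e_\lambda(y)=e(y)+\lambda T_y$. By (iii), $e_\lambda$ attains
its minimum $m_\lambda>0$ among loops of period at least $1$, at some $\gamma_\lambda$. By (ii),
$m_\lambda\to0$ as $\lambda\to0$. If there is no optimal loop, then $T_{\gamma_\lambda}\to+\infty$,
by (iii).
\end{itemize}

Once an optimal loop exists, a small penalization makes it the turnpike.

\begin{lemma}\label{lem:pen}
Let $\gamma$ be an optimal loop with range $\Gamma$. Let $P$ be a potential such that
$P(t,\gamma(t))=0$ and $P\ge\kappa\min(1,\dist(\cdot,\Gamma))^p$, with $\kappa,p>0$. Then $\gamma$
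is optimal for $f^0+P$, and $\T^P=\Gamma$. Moreover, $\int_{t_0}^{t_1}P(t,y(t))\,dt\le K$ for every
optimal trajectory of $(P_{[t_0,t_1]})$ with cost $f^0+P$.
\end{lemma}

\begin{proof}
We have $\bar J\le\bar J^P\le C(\gamma)/T_\gamma=\bar J$. Lemma~\ref{lem:loops}(i), for both costs,
yields
\[
C^P_{[a,b]}(y)\ge\bar C^P_{[a,b]}+\int_a^bP(t,y)\,dt-K .
\]
Theorem~\ref{thm:all} then gives $\T^P\subset\Gamma$ and the integral bound. The arcs
$\gamma|_{[0,jT_\gamma]}$ are $K$-optimal, so property (c) for $S=\T^P$ forces
$\Gamma\subset\T^P$.
\end{proof}

\subsection{Autonomous problems}

Here $G=\R$, so potentials depend on the state only. If $X$ is a Hilbert space and $1<p\le2$, we
let $\|W\|_p$ be the $C^{1,p-1}$ norm, that is, $\|W\|_1$ plus the $(p-1)$-H\"older seminorm of
$\nabla W$. The regularity of our perturbation is governed by the cost of exchanging the futures of
two nearby trajectories.

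\begin{definition}
Let $X$ be a Hilbert space and $1<p\le2$. The \emph{exchange property} $(E_p)$ holds if, for each
$M$ and each $\tau\in(0,1]$, there is $L$ such that the following is true. Let $\|W\|_2\le1$. Let
$y$ and $\gamma$ be admissible on $[-\tau,\tau]$, with sup norms and costs at most $M$, and assume
that $\gamma$ minimizes $C^W=C^W_{[-\tau,\tau]}$ among admissible trajectories with the same
endpoints. Then there are admissible $z_1$ from $y(-\tau)$ to $\gamma(\tau)$ and $z_2$ from
$\gamma(-\tau)$ to $y(\tau)$ such that
\begin{equation}\label{exch}
C^W(z_1)+C^W(z_2)\le C^W(y)+C^W(\gamma)+L\|y(0)-\gamma(0)\|^p .
\end{equation}
\end{definition}

In any Banach space, \eqref{exch} with $p=1$ and $\|W\|_1\le1$ follows from $(A_2)$. Indeed, keep
both trajectories on $[-\tau,0]$, then steer $y(0)$ onto $\gamma$ and $\gamma(0)$ onto $y$.

We can now state the main result.

\begin{theorem}\label{thm:main}
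Consider an autonomous problem satisfying {\rm(A)}. Let either $p=1$, or $X$ be a Hilbert space,
$1<p\le2$ and $(E_p)$ hold. Then for every $\eps>0$ there are a potential $W(x)$ with
$\|W\|_p\le\eps$, and an optimal loop $\gamma$ for $f^0+W$, such that:
\begin{enumerate}
\item[(i).] $\gamma$ is constant or injective on $[0,T_\gamma)$, and $\T^W=\gamma(\R)$;
\item[(ii).] every optimal trajectory of $(P_{[t_0,t_1]})$ with cost $f^0+W$ satisfies
\begin{equation}\label{mainest}
\int_{t_0}^{t_1}\min\big(1,\dist(y(t),\gamma(\R))\big)^p\,dt\le K .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By Remark~\ref{rem:stable}, the case $p=1$ applies to $f^0+W_0$ for every potential $W_0$. So under
(A) alone, the conclusion with $p=1$ holds for a dense set of bounded Lipschitz potentials. By
\eqref{mainest}, the time spent at distance at least $\delta\le1$ from $\gamma(\R)$ is at most
$K\delta^{-p}$. This is a measure-turnpike property for the state.
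\end{remark}

In the proof we reward a loop for a fixed large number of passages through a small ball, and we
take a loop with the best ratio of cost to reward. We then show that this reward can be imitated by
a small potential. Counting passages, rather than bounding the period, is what allows comparison
with trajectories that run along the same curve at another speed. Two lemmas are needed.

\begin{lemma}\label{lem:P}
Let $p=1$, or let $X$ be a Hilbert space and $1<p\le2$. There is $c_p\ge1$ such that, for every
nonempty closed $S\subset X$ and every $\rho\in(0,1]$, some potential $P_{S,\rho}$ vanishes on $S$
and satisfies
\[
\min(\rho,\dist(\cdot,S))^p\le P_{S,\rho}\le\rho^p,\qquad
\operatorname{Lip}(P_{S,\rho})\le c_p\rho^{p-1},\qquad\|P_{S,\rho}\|_p\le c_p .
\]
\end{lemma}

\begin{proof}
Write $d=\dist(\cdot,S)$. For $p=1$, take $\min(\rho,d)$. For $p>1$, we use the Lasry--Lions
regularization $D(x)=\sup_z\{d(z)^2-2\|z-x\|^2\}$. It satisfies $d^2\le D\le2d^2$, and
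$D+2\|\cdot\|^2$ is convex. The function
\[
D(x)-2\|x\|^2=\sup_z\big\{(d(z)^2-\|z\|^2)-\|z-2x\|^2\big\}
\]
is concave, because the expression in braces is concave in $(x,z)$. Hence $D$ is $C^1$ with a
$4$-Lipschitz gradient \cite{LL}, and $\|\nabla D\|\le4d$.

Fix $\Psi$, smooth on $(0,+\infty)$, with $\min(1,\sigma)^{p/2}\le\Psi(\sigma)\le1$ and
$\Psi(\sigma)=\sigma^{p/2}$ near $0$. Put $P_{S,\rho}=\rho^p\Psi(D/\rho^2)$. Its gradient is bounded
by $K\min(\rho,d)^{p-1}$, and has local Lipschitz constant at most $Kd^{p-2}$ outside $S$. The
H\"older estimate between $x$ and $x'$ follows from the first bound if $\|x-x'\|\ge d(x)/2$, and
from the second otherwise.
\end{proof}

\begin{lemma}\label{lem:return}
Assume that there is no optimal loop, and let $0<s\le1\le\ell$. There is $h=h(s,\ell)\in(0,1]$
such that
\[
\|y(b)-y(a)\|>2h\qquad\text{whenever }y\in\F(h)\text{ and }s\le b-a\le\ell .
\]
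\end{lemma}

\begin{proof}
Let $y\in\F(h)$, with associated potential $W$, and suppose $\|y(b)-y(a)\|\le2h$. Put
$j=\lceil\ell\rceil+1$. Closing up $y|_{[b,a+jT_y]}$ gives a loop of nonnegative excess for
$f^0+W$. Hence
\[
C^W_{[a,b]}(y)-(b-a)\bar J^W\le je^W(y)+Kh\le Kh .
\]
Here $K$ depends only on $s$ and $\ell$, by $(F_1)$ and Remark~\ref{rem:stable}. Since $|W|\le h$
and $|\bar J^W-\bar J|\le h$, closing up $y|_{[a,b]}$ with $\tau=s$ gives a loop with period in
$[s,\ell]$ and $e\le Kh$. By Lemma~\ref{lem:loops}(iii), this is impossible for small $h$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We normalize $\bar J=0$, so that $e_\lambda(y)=\oint(f^0+\lambda)$. We take $\eps\le1/(3c_p)$ and
construct a potential of norm at most $4c_p\eps$. Steps 1 to 4 produce $W$ with
$\|W\|_p\le3c_p\eps$ such that $f^0+W$ has an optimal loop. If $f^0$ already has one, we take $W=0$
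and go to Step 5. So we assume that it has none.

\medskip
{\bf Step 1}. \emph{Choice of the constants.} Using $(F_1)$ and Lemma~\ref{lem:return}, we fix, in
this order:
\begin{itemize}
\item $r_1=h(1,1)$, and $s\in(0,\frac12]$ such that the loops of $\F(1)$ move by at most $r_1/2$
on intervals of length $2s$;
\item the constant $L$ of \eqref{exch} for $\tau=s$ and for arcs of loops of $\F(1)$;
\item a positive integer $H\ge L/\eps$, then $\ell=4H+3$ and $r=\min(h(s,\ell),r_1/4)$;
\item a covering of $E_*$ by $n_0$ balls of radius $r/2$, and positive integers $N_0$ and $k$ with
$N_0\ge2Ln_0/\eps$ and $(4/3)^k\ge n_0$.
\end{itemize}
The parameter $\lambda$ of $(F_3)$ is chosen last, sufficiently small. We write $m=m_\lambda$, and
we require in particular that $n_0m\le r$ and $T_{\gamma_\lambda}\ge2^kN_0$.

The loop $\gamma_\lambda$ belongs to $\F(1)$, so it spends at least a fraction $1/n_0$ of its
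period in one ball $B(\bar x,r/2)$ of the covering. Let $\zeta(x)=\psi(\|x-\bar x\|/r)$, where
$\psi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$
on $[1,+\infty)$.

If $y\in\F(r)$, two times at which $\|y-\bar x\|<r$ differ by less than $s$ or by more than $\ell$.
These times therefore fall into groups of diameter at most $s$, which we call the \emph{visits} of
$y$. Times in distinct visits differ by more than $\ell$, and $\zeta(y)$ vanishes outside the
visits. Note also that $T_y>\ell$.

\medskip
{\bf Step 2}. \emph{Selection of a loop.} For a loop $z$ of period at least $1$, let $B_N(z)$ be
the maximum of $\int_I\zeta(z(t))\,dt$ over unions $I$ of $N$ unit intervals of $\R/T_z\Z$. Let
$\mu_N$ be the infimum of $e_\lambda(z)/B_N(z)$ over such loops with $B_N(z)>0$.

We have $B_N\le N$. Averaging over intervals of length $N$ gives $B_N(\gamma_\lambda)\ge N/n_0$
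for $N\le2^kN_0$. Thus
\[
\frac mN\le\mu_N\le\frac{n_0m}N,\qquad N\le2^kN_0 .
\]
There is $N\in\{N_0,2N_0,\dots,2^{k-1}N_0\}$ with $\mu_{2N}\le\frac23\mu_N$. Otherwise we would have
$n_0m/(2^kN_0)>(2/3)^km/N_0$, contrary to the choice of $k$. Fix such an $N$ and put
$\mu=\mu_{2N}$. Every loop $z$ of period at least $1$ satisfies
\begin{equation}\label{two}
e_\lambda(z)-\mu B_{2N}(z)\ge0,\qquad
e_\lambda(z)-\mu B_N(z)\ge\frac{e_\lambda(z)}3\ge\frac m3 .
\end{equation}

A minimizing sequence for $\mu_{2N}$ has bounded $e_\lambda$, hence bounded periods. Since
$B_{2N}$ is continuous for the convergence in Lemma~\ref{lem:loops}(iii), there is a loop $\gamma$
of period at least $1$ with
\begin{equation}\label{eqgamma}
e_\lambda(\gamma)=\mu B_{2N}(\gamma)\le n_0m\le r .
\end{equation}
So $\gamma\in\F(r)$. A unit interval meets at most one visit, and each visit fits in a unit
interval. Hence $B_{2N}(\gamma)$ is the integral of $\zeta(\gamma)$ over a family of at most $2N$
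visits per period. We call these visits \emph{marked}.

Let $\Gamma=\gamma(\R)$, let $\Sigma$ be the closure of the image of the marked visits, and let
$\rho=(\mu/\eps)^{1/p}$. By the choice of $N_0$,
\begin{equation}\label{slack}
L\rho^p\le\frac{Ln_0m}{2N_0\eps}\le\frac m4 .
\end{equation}

\medskip
{\bf Step 3}. \emph{The potential.} As $\lambda\to0$, both $\mu$ and $\rho$ tend to $0$, while the
norms of $\zeta$ depend only on $r$. We may thus assume that $\rho\le r$, and that the potential
$-\mu\zeta$ is allowed in \eqref{exch}. Define
\[
W=\eps P_{\Gamma,r}-\zeta\,(\mu-\eps P_{\Sigma,\rho}).
\]
The factor $\mu-\eps P_{\Sigma,\rho}$ lies in $[0,\mu]$. It equals $\mu$ on $\Sigma$, and vanishes
at distance at least $\rho$ from $\Sigma$. Hence $\sup|W|\le\eps r^p\le r$. By Lemma~\ref{lem:P}
and the product rule, $\|W\|_p\le2c_p\eps+o(1)$. So $\|W\|_p\le3c_p\eps\le1$ for small $\lambda$.

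By \eqref{eqgamma}, $e_\lambda(\gamma)+\oint W(\gamma)\le0$. That is, the mean cost of $\gamma$ for
$f^0+W$ is at most $-\lambda$. In view of $(F_2)$, $\gamma$ is optimal for $f^0+W$ as soon as
\begin{equation}\label{goal}
e_\lambda(y)+\oint W(y)\ge0\qquad\text{for every }y\in\F(r).
\end{equation}

Fix $y\in\F(r)$. The second term of $W$ contributes only during those visits in which $y$ comes
closer than $\rho$ to $\Sigma$. In each of them choose a time $t_i$, and choose a time $t_i'$ in a
marked visit, with $\|y(t_i)-\gamma(t_i')\|<\rho$. Put
\[
I_i^-=[t_i-1-2H,\ t_i-1],\qquad I_i^+=[t_i+1,\ t_i+1+2H].
\]
Since $\ell=4H+3$, all these intervals are at mutual distance at least $1$ in $\R/T_y\Z$.

Let $A_i^\pm=\{t\in I_i^\pm:\|y(t)-\bar x\|\ge r_1\}$. As $\|y(t+1)-y(t)\|>2r_1$, one of the points
$y(t)$, $y(t+1)$ is at distance at least $r_1$ from $\bar x$. Hence $|A_i^\pm|\ge H$. Let
$a_i\in A_i^-$ and $b_i\in A_i^+$ minimize $\dist(y(\cdot),\Gamma)$ on these compact sets, and let
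$\gamma(a_i')$ and $\gamma(b_i')$ be corresponding nearest points of $\Gamma$.

If one of the two distances is at least $r$, then
$\eps\int_{I_i^-\cup I_i^+}P_{\Gamma,r}(y)\ge\eps r^p\ge\mu$. This outweighs the negative
contribution of the visit, which we then discard. We number the \emph{retained} visits
$\mathcal V_1,\dots,\mathcal V_q$ in cyclic order. For each of them,
\[
\eps\int_{I_i^-\cup I_i^+}P_{\Gamma,r}(y)\,dt\ \ge\
D_i:=L\|y(a_i)-\gamma(a_i')\|^p+L\|y(b_i)-\gamma(b_i')\|^p .
\]
Therefore \eqref{goal} follows from
\begin{equation}\label{goal2}
e_\lambda(y)-\mu\sum_{i=1}^q\int_{\mathcal V_i}\zeta(y)\,dt+\sum_{i=1}^qD_i\ge0 ,
\end{equation}
which is obvious if $q=0$. We record one more fact. If $t$ is within $2s$ of $a_i'$ or of $b_i'$,
then $\|\gamma(t)-\bar x\|\ge r_1-r-r_1/2\ge r$. Thus
\begin{equation}\label{far}
\text{no time of a visit of $\gamma$ is within $2s$ of $a_i'$ or $b_i'$ (modulo $T_\gamma$).}
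\end{equation}

\medskip
{\bf Step 4}. \emph{Proof of \eqref{goal2}.} For each $i$ modulo $q$, form two closed chains, each
with two jumps:
\[
\begin{array}{ll}
\mathsf A_i:& y\text{ from }a_i\text{ to }b_i,\text{ then }\gamma\text{ from }b_i'\text{ to }a_i';\\[1mm]
\mathsf B_i:& y\text{ from }b_i\text{ to }a_{i+1},\text{ then }\gamma\text{ from }a_{i+1}'
\text{ to }b_i'.
\end{array}
\]
The arcs of $\gamma$ are run forward, their final times being chosen modulo $T_\gamma$ so that
their durations lie in $[2s,T_\gamma+2s)$. By \eqref{far}, such an arc contains each marked visit
either exactly once or not at all. The arcs of $y$ last at least $1$, and together they make one
period of $y$.

Call \emph{counted} the retained visits of $y$ and the marked visits of $\gamma$. The \emph{net
cost} of a chain is the integral of $f^0+\lambda$, minus $\mu$ times the integral of $\zeta$ over
its counted pieces. By \eqref{two}, a loop of period at least $1$ with at most $2N$ counted pieces,
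each of diameter at most $1$, has nonnegative net cost. With at most $N$ such pieces, its net cost
is at least $m/3$.

One period of $\gamma$ has net cost zero, by \eqref{eqgamma}. This has two consequences.

First, $\gamma$ minimizes, with fixed endpoints, the cost $C$ on $[a_i'-s,a_i'+s]$ and on
$[b_i'-s,b_i'+s]$, and the cost $C^{-\mu\zeta}$ on $[t_i'-s,t_i'+s]$. Indeed, inserting a cheaper
arc would give a loop of negative net cost with at most $2N$ counted pieces. (In the last case the
new arc is counted instead of the marked visit it replaces.) So \eqref{exch} is available on these
intervals.

Second, the $2q$ arcs of $\gamma$ link up cyclically as
$\dots\to a_{i+1}'\to b_i'\to a_i'\to\dots$, so they make a whole number of periods. The sum of the
net costs of the $2q$ chains is therefore
$e_\lambda(y)-\mu\sum_i\int_{\mathcal V_i}\zeta(y)$.

We now remove the jumps. The pair $(a_i,a_i')$ is responsible for two of them: one from $y$ to
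$\gamma$ in $\mathsf B_{i-1}$, and one from $\gamma$ to $y$ in $\mathsf A_i$. On the two intervals
of length $2s$ centered at these jumps, insert the arcs $z_1$ and $z_2$ given by \eqref{exch} with
the zero potential. Do the same for each pair $(b_i,b_i')$. These intervals do not overlap and
contain no counted time. We obtain $2q$ loops of period at least $1$, and the sum of their net costs
is at most the left-hand side of \eqref{goal2}. It remains to see that each net cost is
nonnegative.

This is known for loops with at most $2N$ counted visits. Any other loop comes from some
$\mathsf A_i$. It has exactly $2N+1$ counted visits, namely $\mathcal V_i$ and all the marked ones.
It therefore contains the arcs $y|_{[t_i-s,t_i+s]}$ and $\gamma|_{[t_i'-s,t_i'+s]}$. These arcs
have not been modified, because of \eqref{far} and because $|t_i-a_i|,|t_i-b_i|\ge2s$. Each contains
one counted visit, and $\zeta$ vanishes on the rest of it.

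Replace these two arcs by those given by \eqref{exch} with the potential $-\mu\zeta$, and count the
two new arcs. The loop splits into two loops of period at least $1$, and the total net cost
increases by at most $L\rho^p\le m/4$, by \eqref{slack}. The two loops share $2N+1$ counted pieces,
and each has at least one. So both have at most $2N$, and one has at most $N$. The sum of their net
costs is thus at least $m/3$. The loop we started from had net cost at least $m/3-m/4>0$. This
proves \eqref{goal2}.

\medskip
{\bf Step 5}. \emph{End of the proof.} The cost $f^0+W$ has optimal loops. Let $T_*$ be the infimum
of their periods.

If $T_*>0$, it is attained, by Lemma~\ref{lem:loops}(iii). An optimal loop of period $T_*$ is
injective on $[0,T_*)$. Otherwise it would split into two shorter loops whose excesses are
nonnegative and have sum zero.

If $T_*=0$, take optimal loops with periods $T_j\to0$, and regard them as loops of period
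$\lceil1/T_j\rceil T_j$. Lemma~\ref{lem:loops}(iii) gives in the limit an optimal loop with
constant trajectory.

In both cases, let $\Gamma'$ be the range of the loop obtained. By Lemma~\ref{lem:pen} applied to
$f^0+W$, the potential $W+\eps P_{\Gamma',1}$ has the required properties.
\end{proof}

\subsection{Time-periodic problems}

Here $G=\Z$. The phase is now fixed by time, so the argument is shorter and also gives stability.
For a loop $\gamma$, we set
\[
d_\gamma(t,x)=\min\Big(1,\ \min_{j\in\Z}\|x-\gamma(t+j)\|\Big).
\]
This is a $1$-periodic potential of norm at most $2$.

\begin{theorem}\label{thm:per}
Consider a $1$-periodic problem satisfying {\rm(A)}. There is a set of $1$-periodic potentials,
open and dense for $\|\cdot\|_1$, such that for each $W$ in it the cost $f^0+W$ has an optimal loop
$\gamma$, of integer period, with the following properties.
\begin{enumerate}
\item[(i).] $\T^{W'}=\gamma(\R)$ for all $1$-periodic potentials $W'$ near $W$.
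\item[(ii).] There are $K,\nu>0$ and an integer $N$ such that, for every optimal trajectory $y$ of
$(P_{[t_0,t_1]})$ with cost $f^0+W$, one can find times $s_1,\dots,s_N$ with
\[
\int_t^{t+1}d_\gamma(\sigma,y(\sigma))\,d\sigma\le K\sum_{i=1}^Ne^{-\nu|t-s_i|},
\qquad t_0\le t\le t_1-1 .
\]
\end{enumerate}
\end{theorem}

The times $s_i$ account for the two ends of the horizon, and for possible transitions between
integer translates of $\gamma$. Step 2 below adapts the locking argument of ergodic optimization
\cite{YH}.

\begin{proof}
By Remark~\ref{rem:stable}, it suffices to find open balls of such potentials arbitrarily close to
$0$.

{\bf Step 1}. \emph{Creating an optimal loop.} Assume that there is none. Let
$\gamma=\gamma_\lambda$, $T=T_\gamma$ and $m=m_\lambda$ be as in $(F_3)$. Let $L$ be the constant
of $(A_2)$ for $\tau=1$ and for loops of $\F(1)$. Take $\lambda$ so small that $m\le2L$ and
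$4L/T\le1$.

Let $y\in\F(1)$ and $\theta\in\R$. Consider the times $t\in\theta+\Z$ at which
$\|y(t)-\gamma(\theta)\|<m/(2L)$, and close up the arcs of $y$ between consecutive ones. Each loop
obtained has $e_\lambda\ge m$. Summing over one period of $y$, we get
\[
e_\lambda(y)\ge\sum_{t\in(\theta+\Z)\cap[0,T_y)}\big(m-2L\|y(t)-\gamma(\theta)\|\big)_+ .
\]
This also holds when there is no such time. Integration over $\theta\in[0,T)$ gives
\[
Te_\lambda(y)\ge\oint\sum_{j=0}^{T-1}\big(m-2L\|y(t)-\gamma(t+j)\|\big)_+dt
\ge\oint\big(m-2L\,d_\gamma(t,y(t))\big)\,dt .
\]
So the mean cost of $y$ for $f^0+\frac{2L}Td_\gamma$ is at least $\bar J-\lambda+m/T$, which is the
mean cost of $\gamma$. By $(F_2)$, $\gamma$ is optimal for this cost. The perturbation tends to $0$
with $\lambda$, since $T\to+\infty$. We absorb it into $f^0$.

{\bf Step 2}. \emph{Stability.} Let $\gamma$ now be an optimal loop of least period $T$. If
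$\gamma(t)=\gamma(t+j)$ for some $0<j<T$, it would split into two shorter optimal loops. So its $T$
integer translates stay at mutual distance at least $3\rho$, for some $\rho\in(0,1]$.

For a trajectory $y$, call an interval $[i,i+1]$, $i\in\Z$, \emph{good} if $d_\gamma(t,y(t))<\rho$
on it, and \emph{bad} otherwise. Along a run of consecutive good intervals, $y$ stays within $\rho$
of a single translate of $\gamma$. By equicontinuity, there is $c>0$ such that
$\int d_\gamma(t,y)\,dt\ge c$ on each bad interval of each $y\in\F(1)$.

Let $Q$ be a potential with $\oint Q(t,\gamma)\,dt=0$, and let $y\in\F(1)$. On a maximal good run,
\[
\Big|\int Q(t,y)\,dt\Big|\le\|Q\|_1\Big(\int d_\gamma(t,y)\,dt+T\Big).
\]
If $y$ has a bad interval, it has at most as many good runs as bad intervals per period. If it has
none, then $T$ divides $T_y$, and the term $T$ can be omitted over one period. In both cases,
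\[
\Big|\oint Q(t,y)\,dt\Big|\le\|Q\|_1\Big(1+\frac{T+1}c\Big)\oint d_\gamma(t,y)\,dt .
\]
Let $0<\kappa\le1/4$. By $(F_2)$, $\gamma$ is optimal for $f^0+\kappa d_\gamma+Q$ whenever $\|Q\|_1$
is small enough. The zero-mean condition can be dropped, since adding a constant changes nothing.
Lemma~\ref{lem:pen} shows that $\T^W=\gamma(\R)$ for all $W=2\kappa d_\gamma+Q$ in an open ball. As
$\kappa$ is arbitrarily small, this proves (i).

{\bf Step 3}. \emph{Exponential estimate.} Absorb such a $W$ into $f^0$. Then $\gamma$ is optimal
for $f^0-\kappa d_\gamma$, so it minimizes this cost on every interval with fixed endpoints. Let
$y$ be optimal for $(P_{[t_0,t_1]})$. By Lemma~\ref{lem:pen}, $\int d_\gamma(t,y)\,dt\le K$. Since
$K$-optimal trajectories are equicontinuous, $y$ has a bounded number of bad intervals in
$[t_0+1,t_1]$. Let the $s_i$ be their endpoints, together with $t_0$ and $t_1$.

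On a maximal good run $[a,b]\subset[t_0+1,t_1]$, $y$ follows one translate, still denoted by
$\gamma$. Put $\delta(t)=\|y(t)-\gamma(t)\|=d_\gamma(t,y(t))$. Let $a\le t$ and
$t+1\le t'\le b-1$. Compare $y$ with the trajectory that is steered onto $\gamma$ at time $t$ and
back onto $y$ at time $t'$. Then exchange the roles of $y$ and $\gamma$, using the cost
$f^0-\kappa d_\gamma$. This gives
\begin{align*}
C_{[t,t']}(y)&\le C_{[t,t']}(\gamma)+K(\delta(t)+\delta(t')),\\
C_{[t,t']}(\gamma)&\le C_{[t,t']}(y)-\kappa\int_t^{t'}\delta+K(\delta(t)+\delta(t')).
\end{align*}
Adding, we see that $\Phi(\sigma)=\int_{a+\sigma}^{b-1-\sigma}\delta$ satisfies
$\Phi'\le-\nu\Phi$, with $\nu=\kappa/(2K)$, as long as the interval of integration has length at
least $1$. Since $\Phi(0)$ is bounded, (ii) follows when $[t,t+1]\subset[a,b-1]$. Any other $t$ is
at a bounded distance from some $s_i$, and then (ii) holds because $d_\gamma\le1$.
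\end{proof}

\section{Relationship with observability}\label{sec:heat}

\subsection{The semilinear heat equation}

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, and let
$\mathcal D\subset\Omega$ be open and nonempty. We take $X=U=E=F=L^2(\Omega)$, with norm
$\|\cdot\|$, and consider
\begin{equation}\label{heat}
\boxed{\left\{\begin{array}{l}
\displaystyle\inf\frac1{2(t_1-t_0)}\int_{t_0}^{t_1}\big(\|y-y_d\|^2+\|u\|^2\big)\,dt,\\[3mm]
y_t-\Delta y+g(y)=\chi_{\mathcal D}u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{array}\right.}
\end{equation}
The target $y_d:\R\to L^2(\Omega)$ is bounded and continuous. The initial state is free or
prescribed and the final state is free or zero; the condition $y(t_0)=y(t_1)$ is also allowed.

\begin{theorem}\label{thm:heat}
Let $g\in C^1(\R)$, with $g(0)=0$ and $g'$ bounded.
\begin{enumerate}
\item[(i).] Problem \eqref{heat} satisfies {\rm(A)}.
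\item[(ii).] Assume in addition that $n\le3$, that $g'$ is Lipschitz, and that $y_d$ does not
depend on time. Then $(E_p)$ holds for every $p\in(1,2)$. Consequently, for every
$\alpha\in(0,1)$ there are potentials, arbitrarily small in $C^{1,\alpha}(L^2(\Omega))$, for which
the turnpike set is a point or a simple closed trajectory and \eqref{mainest} holds with
$p=1+\alpha$.
\end{enumerate}
\end{theorem}

No smallness is imposed on the target or on the initial state, and no sign on $g$. We use two
classical results \cite{FI,FZ}. First, if $a\in L^\infty$, the Dirichlet solutions of
$-\varphi_t-\Delta\varphi+a\varphi=0$ on $(t,t+h)$ satisfy
\begin{equation}\label{obs}
\|\varphi(t)\|^2\le K\int_t^{t+h}\|\chi_{\mathcal D}\varphi\|^2 ,
\end{equation}
where $K$ depends only on $\Omega$, $\mathcal D$, $h$ and a bound on $\|a\|_\infty$. Second, for
every solution $(y,u)$ on $[t,t+h]$ and every $x\in L^2(\Omega)$, there is a solution $(z,v)$ with
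$z(t)=x$, $z(t+h)=y(t+h)$ and
\begin{equation}\label{ctr}
\|v-u\|_{L^2(t,t+h;L^2)}+\max_{[t,t+h]}\|z-y\|\le K\|x-y(t)\| ,
\end{equation}
where $K$ depends only on $\Omega$, $\mathcal D$, $h$ and $\|g'\|_\infty$. The second result
follows from the first by the usual fixed point argument, since $z-y$ solves a linear equation with
the bounded coefficient $\int_0^1g'(y+\sigma(z-y))\,d\sigma$.

\subsection{Observability implies the exchange property}

We need the logarithmic convexity estimate of Agmon and Nirenberg \cite{AN}, whose short proof we
recall. Logarithmic bounds on Dirichlet quotients, such as \eqref{freq} below, are also known for
differences of solutions on attractors (see \cite{Kuk}).

\begin{lemma}\label{lem:freq}
Let $\mathcal A\ge0$ be a self-adjoint operator in a Hilbert space, and let $b-a\le1$. Let
$Z\in H^1(a,b)\cap L^2(a,b;D(\mathcal A))$ satisfy $\|Z'-\mathcal AZ\|\le K_1\|Z\|$ and
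$Z(b)\ne0$. Then $Z$ does not vanish, and $\omega=\|\mathcal A^{1/2}Z\|^2/\|Z\|^2$ satisfies
\[
(b-a)\,\omega(a)-K\le\log\frac{\|Z(b)\|}{\|Z(a)\|}\le(b-a)\,\omega(b)+K ,
\]
where $K$ depends only on $K_1$.
\end{lemma}

\begin{proof}
Where $Z\ne0$, we have $|(\log\|Z\|)'-\omega|\le K_1$ and
\[
\omega'=\frac{2\|(\mathcal A-\omega)Z\|^2
+2\langle(\mathcal A-\omega)Z,\,Z'-\mathcal AZ\rangle}{\|Z\|^2}\ge-\frac{K_1^2}2 .
\]
Both inequalities follow on any interval $[a',b]$ on which $Z\ne0$. The second one bounds
$\|Z(a')\|$ from below, so $Z$ cannot vanish.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:heat}}]
(i). A bound on the cost on $[t-1,t+1]$ bounds $y$ and $u$ in $L^2(t-1,t+1;L^2)$. By parabolic
regularity, $y$ is then bounded in $C([t,t+1];H^1_0)\cap H^1(t,t+1;L^2)$, and Ascoli's theorem
applies. The second part of $(A_1)$ is obtained by taking a weak limit of the controls. Estimate
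\eqref{ctr} gives $(A_2)$. Finally, $(A_3)$ holds with $y_*=y_1=0$.

(ii). Since $\|y(0)-\gamma(0)\|\le2M$, we may assume $3/2\le p<2$. Let $W$, $y$, $\gamma$ be as in
$(E_p)$, and put
\[
\phi(x)=\tfrac12\|x-y_d\|^2+W(x),\qquad\xi=y(0)-\gamma(0),\qquad\delta=\|\xi\| .
\]
The gradient of $\phi$ is $2$-Lipschitz. The constants below depend only on $M$, $\tau$, $p$ and the
data. We may replace $y$ on $[0,\tau]$ by a minimizer of $C^W$ with the same endpoints. Such a
minimizer exists by the direct method, and its control and its state are again bounded.

{\bf Step 1}. \emph{Adjoint states.} Let $(\hat y,\hat u)$ be either $y$ on $[0,\tau]$ or $\gamma$
on $[-\tau,\tau]$. Let $a$ be its initial time and $b=3\tau/4$. By $(A_2)$ on $[b,\tau]$, $\hat y$
is a local minimizer of $C^W_{[a,b]}(z)+K\|z(b)-\hat y(b)\|$ among solutions with
$z(a)=\hat y(a)$. For a control variation $v$, let $w_v$ solve the linearized equation with
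$w_v(a)=0$. Differentiating in the directions $\pm v$, we find
\[
\Big|\int_a^b\big(\langle\nabla\phi(\hat y),w_v\rangle+\langle\hat u,v\rangle\big)\,dt\Big|
\le K\|w_v(b)\| .
\]
By the Hahn--Banach theorem, the integral equals $-\langle q_b,w_v(b)\rangle$ for some $q_b$ with
$\|q_b\|\le K$. Let $q$ be the Dirichlet solution of
\[
-q_t-\Delta q+g'(\hat y)q=\nabla\phi(\hat y),\qquad q(b)=q_b .
\]
An integration by parts gives $\hat u=-\chi_{\mathcal D}q$ on $[a,b]$. On $[a,\tau/2]$, $q$ belongs
to $H^1(L^2)\cap L^2(H^2\cap H^1_0)$, and $\|q(t)\|_{L^\infty}\le K$. The last bound follows from
Duhamel's formula: $q$ and $\nabla\phi(\hat y)$ are bounded in $L^\infty(L^2)$, and
$\|e^{t\Delta}\|_{L^2\to L^\infty}\le Kt^{-n/4}$ is integrable for $n\le3$.

Let $(z,v)$ be any solution on $[t,t']\subset[a,\tau/2]$. We differentiate
$\langle q,z-\hat y\rangle$, and use the $L^\infty$ bound on $q$ together with
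$|g(z)-g(\hat y)-g'(\hat y)(z-\hat y)|\le K|z-\hat y|^2$. This yields
\begin{equation}\label{exp}
C^W_{[t,t']}(z)-C^W_{[t,t']}(\hat y)\le
-\Big[\langle q,z-\hat y\rangle\Big]_t^{t'}
+K\int_t^{t'}\big(\|z-\hat y\|^2+\|v-\hat u\|^2\big).
\end{equation}
We denote the two adjoint states by $q_y$ and $q_\gamma$, and we put $\pi=q_y-q_\gamma$ on
$[0,\tau/2]$ and $\pi_0=\pi(0)$.

{\bf Step 2}. \emph{The exchange.} Let $\varphi$ be the Dirichlet solution of
$-\varphi_t-\Delta\varphi+g'(\gamma)\varphi=0$ on $[-\tau,0]$ with $\varphi(0)=\pi_0$. By the
maximum principle, $\|\varphi\|_{L^\infty}\le K$. Put
$\mathcal O=\int_{-\tau}^0\|\chi_{\mathcal D}\varphi\|^2dt$, and let $\sigma>0$.

On $[-\tau,0]$, take $z_1=y$. On the same interval, let $z_2$ start from $\gamma(-\tau)$, with the
control of $\gamma$ minus $\sigma\chi_{\mathcal D}\varphi$. Then
$\|z_2-\gamma\|^2\le K\sigma^2\mathcal O$ on $[-\tau,0]$. Differentiating
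$\langle\varphi,z_2-\gamma\rangle$ shows that $w=z_2(0)-\gamma(0)$ satisfies
\[
\langle\pi_0,w\rangle\le-\sigma\mathcal O+K\sigma^2\mathcal O .
\]
On $[0,\tau/2]$, use \eqref{ctr} to steer $z_1(0)$ onto $\gamma$ and $z_2(0)$ onto $y$. Then follow
these trajectories until $\tau$. We apply \eqref{exp} to the three modified arcs. The extra cost
$\mathcal E=C^W(z_1)+C^W(z_2)-C^W(y)-C^W(\gamma)$ satisfies
\begin{align*}
\mathcal E&\le\langle q_\gamma(0),\xi\rangle-\langle q_\gamma(0),w\rangle
+\langle q_y(0),w-\xi\rangle+K(\sigma^2\mathcal O+\delta^2)\\
&=\langle\pi_0,w-\xi\rangle+K(\sigma^2\mathcal O+\delta^2).
\end{align*}
For a fixed small $\sigma$, we obtain
\begin{equation}\label{extra}
\mathcal E\le\|\pi_0\|\,\delta-c\,\mathcal O+K\delta^2 .
\end{equation}
If $\|\pi_0\|\le\delta$, the proof is finished. We now assume $\|\pi_0\|>\delta$ and bound
$\mathcal O$ from below.

{\bf Step 3}. \emph{The frequency of $\pi_0$.} On $[0,\tau/2]$, put
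$\eta(t)=\delta+\int_0^t\|\pi\|$. The controls of $y$ and $\gamma$ differ by
$-\chi_{\mathcal D}\pi$, so Gronwall's inequality gives $\|y(t)-\gamma(t)\|\le K\eta(t)$.
Subtracting the adjoint equations, we get
\[
\pi_t+\Delta\pi=g'(y)\pi+(g'(y)-g'(\gamma))q_\gamma-(\nabla\phi(y)-\nabla\phi(\gamma)).
\]
Since $q_\gamma$ is bounded in $L^\infty$, the right-hand side has norm at most $K(\|\pi\|+\eta)$.
Hence Lemma~\ref{lem:freq} applies to $Z=(\pi,\eta)$ in $L^2(\Omega)\times\R$, with
$\mathcal A=(-\Delta)\oplus0$. We have $0<\|Z(\tau/2)\|\le K$ and
$\|\pi_0\|^2\le\|Z(0)\|^2\le2\|\pi_0\|^2$. The first inequality of the lemma gives
\begin{equation}\label{freq}
\frac{\|\nabla\pi_0\|^2}{\|\pi_0\|^2}\le K+\frac4\tau\log\frac1{\|\pi_0\|} .
\end{equation}

{\bf Step 4}. \emph{Conclusion.} Let $p'=p/(p-1)\in(2,3]$ and $h=(p'-2)\tau/8$. The second
inequality of Lemma~\ref{lem:freq}, for $\varphi$ on $[-h,0]$, combined with \eqref{freq}, gives
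$\|\varphi(-h)\|\ge c\|\pi_0\|^{1+4h/\tau}$. By \eqref{obs}, $\mathcal O\ge c\|\pi_0\|^{p'}$. Then
\eqref{extra} and Young's inequality yield
\[
\mathcal E\le\|\pi_0\|\,\delta-c\|\pi_0\|^{p'}+K\delta^2\le K\delta^p .
\]
This is $(E_p)$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and further comments}\label{sec:concl}

Under Assumption (A), the turnpike set need not be postulated: it exists for every cost, and the
measure-turnpike property for the state holds around it. For autonomous and periodic problems, it
reduces to a single steady or periodic trajectory for a dense set of Lipschitz potentials. We close
with the questions that our proofs leave open.

\paragraph{Density versus openness.}
In the autonomous case we have proved density only. A further perturbation may change the best
speed along the closed curve, and Step 2 in the proof of Theorem~\ref{thm:per} does not control
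this effect. We do not know whether the good potentials contain an open and dense set, as they do
for Tonelli Lagrangians in the $C^2$ topology \cite{C2}.

\paragraph{Size of the period.}
The proofs use compactness. They give no bound on the period of $\gamma$, nor on the constant in
\eqref{mainest}, in terms of $\eps$. When the unperturbed cost has no optimal loop, as in
Example~\ref{ex:torus}, the periods must tend to infinity as $\eps\to0$.

\paragraph{Smoother and more special perturbations.}
For the heat equation, the loss in the exponent comes from the logarithm in \eqref{freq}, and we do
not know whether $(E_2)$ holds with a localized control. Our method does not show that changing
only the target $y_d$ is enough.

\paragraph{Superlinear terms and constraints.}
Condition $(A_2)$ asks for small-time controllability on bounded sets. It may fail under bounds on
the control, or for the nonlinearity $y^3$ with a localized control. These cases are not covered
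here.

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of
differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967).

\bibitem{C2} $C^2$-generic periodicity and hyperbolicity of Aubry sets, preprint,
arXiv:2612.20702 (2026).

\bibitem{Con1} G. Contreras, Ground states are generically a periodic orbit, Invent. Math. 205
(2016).

\bibitem{Con2} G. Contreras, Proof of the $C^2$ Ma\~n\'e's conjecture on surfaces,
arXiv:2408.01009.

\bibitem{FKJB} T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin, On turnpike and dissipativity
properties of continuous-time optimal control problems, Automatica 81 (2017).

\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat
equations: the linear case, Adv. Differential Equations 5 (2000).

\bibitem{FR} A. Figalli, L. Rifford, Closing Aubry sets II, Comm. Pure Appl. Math. 68 (2015).

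\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture
Notes Series 34, Seoul National University, 1996.

\bibitem{GM} L. Gr\"une, M. A. M\"uller, On the relation between strict dissipativity and turnpike
properties, Systems Control Lett. 90 (2016).

\bibitem{Kuk} I. Kukavica, Log-log convexity and backward uniqueness, Proc. Amer. Math. Soc. 135
(2007).

\bibitem{LL} J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J.
Math. 55 (1986).

\bibitem{Mane} R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian
systems, Nonlinearity 9 (1996).

\bibitem{Mather} J. N. Mather, Action minimizing invariant measures for positive definite
Lagrangian systems, Math. Z. 207 (1991).

\bibitem{Pighin} D. Pighin, The turnpike property in semilinear control, ESAIM Control Optim.
Calc. Var. 27 (2021), article 48.

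\bibitem{PZ} A. Porretta, E. Zuazua, Long time versus steady state optimal control, SIAM J.
Control Optim. 51 (2013).

\bibitem{Burgers} E. Tr\'elat, X. Zeng, C. Zhang, Global exponential turnpike properties for
optimal control of the viscous Burgers equation, arXiv:2607.28042.

\bibitem{TZ} E. Tr\'elat, C. Zhang, Integral and measure-turnpike properties for
infinite-dimensional optimal control systems, Math. Control Signals Systems 30 (2018);
arXiv:1705.02762.

\bibitem{TZZ} E. Tr\'elat, C. Zhang, E. Zuazua, Steady-state and periodic exponential turnpike
property for optimal control problems in Hilbert spaces, SIAM J. Control Optim. 56 (2018).

\bibitem{TZ1} E. Tr\'elat, E. Zuazua, The turnpike property in finite-dimensional nonlinear
optimal control, J. Differential Equations 258 (2015).

\bibitem{survey} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey,
arXiv:2503.20342.

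\bibitem{YH} G. Yuan, B. R. Hunt, Optimal orbits of hyperbolic systems, Nonlinearity 12 (1999).

\bibitem{Zas} A. J. Zaslavski, Turnpike Properties in the Calculus of Variations and Optimal
Control, Springer, 2006.

\end{thebibliography}

\end{document}
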